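\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\vavg}{v_{\mathrm{avg}}}
\newcommand{\lU}{\lambda_{\min}^U}
\newcommand{\LV}{\lambda_{\max}^V}

\title{A Short Proof of Support Recovery by Neighborhood Selection for Matrix-variate Data}
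\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Neighborhood selection estimates the row and column graphs of matrix normal data by one lasso regression per node. Shin, Lim and Park (2025) gave a finite-sample support recovery theorem for this method. Their proof rests on a spectral norm bound for a sample covariance matrix of dependent vectors. We give a short proof that needs no control of that matrix. If the regression for node $a$ misses a neighbor $b$, then its residual can be computed without variable $b$. Pairing this residual with the population regression error of $b$ shows at once that the edge is weak. The only tail bounds used are those for a Gaussian variable and for the length of a Gaussian vector. The argument requires fewer sample size conditions, has explicit constants, and covers a single matrix observation. The original statement contains two slips of scaling. We prove it in the form that its own proof addresses, and show by examples that it fails without either correction.

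\vskip0.5cm
\noindent{\bf Keywords:} Gaussian graphical model; matrix normal distribution; lasso; support recovery; leave-one-out argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many experiments each subject yields a matrix, such as a set of channels recorded at a sequence of times, and the number of subjects is small. The matrix normal distribution \citep{Dawid} describes such data through a row covariance $\bU$ and a column covariance $\bV$. The zeros of $\bU^{-1}$ and $\bV^{-1}$ define two conditional independence graphs, and the support recovery problem is to identify their edges.

Penalized likelihood estimators for this model were studied by \citet{LengTang} and \citet{YinLi}. \citet{Zhou} showed that one matrix observation can suffice for consistent estimation, and \citet{Sun} obtained results of this kind for tensors. Among regression methods, \citet{ChenLiu} recover the graph by multiple testing, and \citet{KimPark} estimate all partial correlations jointly.

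\citet{SLP} analyzed the direct extension of the neighborhood selection of \citet{MB}. Their main theorem says that, with high probability, no false edge is selected and no sufficiently strong edge is missed. They use the primal-dual witness method \citep{Wainwright}, which expresses both the dual vector and the estimation error through the inverse of a sample covariance block. To control that inverse they combine truncation, fourth moment calculations, the matrix Bernstein inequality and a perturbation bound, and then distinguish several regimes of the dimensions. A covering argument could replace the Bernstein step, but the analysis of the inverse would remain.

In this paper we prove the theorem without estimating any eigenvalue of a random matrix, and without bounding the estimation error. We work only with lasso residuals. For each pair of nodes we exhibit a Gaussian vector that is independent of a suitable residual. One scalar tail bound for their inner product then handles false inclusions and false exclusions together.

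Several ingredients are known. The argument against false inclusions is that of \citet[proof of Theorem 1]{MB}, adapted to correlated samples, including the device of bounding the residual by the response. Those authors also study missed neighbors one coordinate at a time. \citet{Liu} use the facts that deleting an inactive variable leaves a lasso fit unchanged, and that a leave-one-covariate-out residual has a conditionally Gaussian inner product with a conditionally centered null covariate. Related leave-one-out arguments appear in \citet{JM} and \citet{CMW}, and weighting the optimality conditions by a column of a precision matrix is familiar from the debiased lasso studied there. In these works a covariate is regressed on other covariates. For a true neighbor, the resulting error is correlated with the response. The step we add is to regress the neighbor on the other covariates \emph{and the response}. Independence then holds for true neighbors too, and the strength of the edge appears as the coefficient of the response; see \eqref{eq:key}.

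Section \ref{sec:method} sets up the estimator and explains the two corrections. Section \ref{sec:theory} states the theorem and derives from it the result of \citet{SLP}, and Section \ref{sec:discussion} is a brief discussion. The proof is in Appendix \ref{app:proof}, with two elementary lemmas in Appendix \ref{app:lemmas}. Appendix \ref{app:scaling}, which the proof does not use, concerns the corrections.

Our notation mostly follows \citet{SLP}. We write $[p]=\{1,\dots,p\}$ and $(a)=[p]\setminus\{a\}$. The Euclidean norm of a vector and the spectral norm of a matrix are both denoted by $\|\cdot\|_2$. The submatrix of $\bU$ with rows in $S$ and columns in $T$ is $\bU_{ST}$. Empty sums are zero.

\section{Method}\label{sec:method}

\subsection{Matrix normal model and the row graph}

Let $p\ge2$, and let $\bU=(u_{ab})\in\mathbb R^{p\times p}$ and $\bV\in\mathbb R^{q\times q}$ be positive definite. We observe independent $p\times q$ matrices $\bX^{(1)},\dots,\bX^{(n)}$ with
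\begin{equation}\label{eq:model}
\operatorname{vec}(\bX^{(i)})\sim \mathrm N(0,\bV\otimes\bU).
\end{equation}
Put $\bOmega=(\omega_{ab})=\bU^{-1}$. The row graph has edge set $E_U=\{(a,b):a\ne b,\ \omega_{ab}\ne0\}$ and neighborhoods $\mathcal N(a)=\{b:(a,b)\in E_U\}$. Transposing the data exchanges the row and column graphs, so we treat only the former.

\subsection{Neighborhood selection}

Let $N=nq$ and stack the data as $\bbX=(\bX^{(1)},\dots,\bX^{(n)})^\top\in\mathbb R^{N\times p}$, with columns $x_1,\dots,x_p$. The population regression of $x_a$ on the other columns has coefficients $\theta^a_b=-\omega_{ab}/\omega_{aa}$ for $b\ne a$, and we set $\theta^a_a=0$. Given $\lambda>0$, let $\hat\theta^a$ be any minimizer of
\begin{equation}\label{eq:lasso}
F_a(\theta)=\frac1{2N}\|x_a-\bbX\theta\|_2^2+\lambda\|\theta\|_1
\qquad\text{over }\theta\in\mathbb R^p\text{ with }\theta_a=0 .
\end{equation}
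The AND rule puts $(a,b)$ in the estimate $\hat E$ when both $\hat\theta^a_b$ and $\hat\theta^b_a$ are nonzero. The OR rule does so when at least one of them is nonzero.

\begin{remark}
Besides leaving the diagonal out of $E_U$, we depart from the printed statement of \citet{SLP} in two places. In both we follow the calculations in their proof.
\begin{enumerate}
\item Their loss is displayed with the factor $1/(2n)$. Their formulas for the dual vector and the estimation error correspond to $1/(2nq)$, as in \eqref{eq:lasso}. This is also how \citet[eq.~(1)]{KimPark} record the estimator.
\item Their signal condition is printed as a lower bound on $|\omega_{ab}|$. Their proof compares the same threshold with $|\hat\theta^a_b-\theta^a_b|$, so the condition it requires is on $|\theta^a_b|=|\omega_{ab}|/\omega_{aa}$. The printed condition implies this one if $\max_a\omega_{aa}\le1$. Every model \eqref{eq:model} can be normalized in that way, since $(t\bU,\bV/t)$ gives the same distribution for all $t>0$.
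\end{enumerate}
Appendix \ref{app:scaling} shows that the statement is false if either correction is omitted.
\end{remark}

\section{Theoretical results}\label{sec:theory}

We use the assumptions of \citet{SLP}, keeping two of their four eigenvalue bounds. The parameters below are allowed to depend on $n$, $p$ and $q$.

\begin{assumption}[$\alpha$-incoherence]\label{as:inc}
For some $\alpha\in(0,1]$, we have $\|\bU_{SS}^{-1}\bU_{Sb}\|_1\le1-\alpha$ whenever $a\in[p]$, $S=\mathcal N(a)$ and $b\in(a)\setminus S$.
\end{assumption}

\begin{assumption}[Maximum degree]\label{as:deg}
Every node has at most $\dmax$ neighbors, where $\dmax\ge1$.
\end{assumption}

\begin{assumption}[Bounded eigenvalues]\label{as:eig}
The eigenvalues of $\bU$ are at least $\lU>0$, and those of $\bV$ are at most $\LV$.
\end{assumption}

Write $\umax=\max_a u_{aa}$ and $\vavg=\tr(\bV)/q$.

\begin{theorem}[Support recovery]\label{thm:main}
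Under \eqref{eq:model} and Assumptions \ref{as:inc}--\ref{as:eig}, let $\beta>1$ and suppose that
\begin{equation}\label{eq:cond}
\lambda\ge\frac{6\umax}{\alpha}\sqrt{\beta\,\vavg\LV\,\frac{\log p}{nq}},
\qquad
m:=\frac{nq\,\vavg}{\LV}\ge\max(4\dmax,\,128\beta\log p).
\end{equation}
Then, outside an event of probability at most $4/p^{\beta-1}$, the following hold for both rules and for every choice of minimizers in \eqref{eq:lasso}.
\begin{itemize}
\item[(i)] No false inclusions: $\hat E\subset E_U$.
\item[(ii)] No false exclusions: $\hat\theta^a_b\ne0$ for every $(a,b)\in E_U$ such that
\begin{equation}\label{eq:signal}
\frac{|\omega_{ab}|}{\omega_{aa}}\ge\frac{3\lambda\sqrt{\dmax}}{\lU\vavg}.
\end{equation}
In particular, $\hat E\supset E_U$ if \eqref{eq:signal} holds for all $(a,b)\in E_U$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:proof}. It compares the lasso for node $a$ with the lasso restricted to $\mathcal N(a)\setminus\{b\}$, for each $b\ne a$. We note three consequences of the theorem.

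\begin{enumerate}
\item \emph{It contains Theorem 1 of \citet{SLP}}, read as in the Remark above. For suitable constants $c,c_1,c_2$, that theorem assumes
\[
\lambda\ge c\sqrt{\beta\,\vavg\LV\frac{\log p}{nq}}\,
\max\Bigg(\frac{\umax}{\alpha},\sqrt{\frac{\lU}{\dmax}}\Bigg),
\]
together with (a), (b) and one of (c1), (c2):
\begin{align*}
\text{(a)}\quad&\frac{nq}{\log p}\ge c_1\beta\max\Bigg(\frac{\dmax\umax\LV}{\alpha^2\lU\vavg},\Big(\frac{\LV}{\vavg}\Big)^2\Bigg),\\
\text{(b)}\quad&nh\ge(\LV)^2,\\
\text{(c1)}\quad&n\ge c_2^2\beta hR(\LV/\vavg)^2\log p,\qquad n/q^2\le M,\\
\text{(c2)}\quad&nq\ge c_2R(\LV)^2(\beta\log p)^{3/2},\qquad n/q^2>M.
\end{align*}
Here $h=2\dmax/q+1$, $R=\lambda^U_{\max}/\lU$ with $\lambda^U_{\max}\ge\|\bU\|_2$, and $M=c_2^4h^3R^4(\LV)^2/\vavg^4$. Its conclusions are (i) and the last sentence of (ii), with failure probability at most $\max(3\dmax+6,5\dmax)/p^{\beta-1}$.

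Take $c=6$, $c_1=128$ and any $c_2>0$. Since $\alpha\le1$ and $\umax\ge\lU$, condition (a) gives $m\ge128\beta\dmax\log p$. Thus \eqref{eq:cond} holds, and the conclusions follow with a smaller failure probability. Conditions (b), (c1) and (c2) are not needed.

\item \emph{The number of observations may be fixed.} If $\LV/\vavg$ is bounded, the second condition in \eqref{eq:cond} asks only that $nq$ exceed a constant multiple of $\dmax+\beta\log p$. This includes fixed $n$, even $n=1$, with growing $q$. \citet{SLP} point out that their conditions exclude this regime.

\item \emph{Detection is edge by edge.} An edge that satisfies \eqref{eq:signal} in both directions is found by both rules, however weak the other edges are.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

The usual way to show that a lasso coefficient is nonzero is to show that the whole estimate is close to the truth, which calls for a lower bound on a random quadratic form in all directions. Here a lower bound on the length of one residual is enough. As a result, the dependence between samples enters only through the trace and the largest eigenvalue of their covariance. The argument does rely on normality, to pass from zero correlation to independence, and we do not know how far this can be relaxed. We have not tried to optimize the constants in \eqref{eq:cond}.

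\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Let $\bK=\bI_n\otimes\bV$, so that $\tr\bK=N\vavg$ and $\|\bK\|_2\le\LV$. The columns of $\bbX$ are jointly Gaussian with $\operatorname{Cov}(x_j,x_k)=u_{jk}\bK$. Since $\bU\bOmega=\bI_p$, the regression error
\begin{equation}\label{eq:eps}
\epsilon_b=x_b-\bbX\theta^b=\frac1{\omega_{bb}}\sum_{k=1}^p\omega_{kb}x_k
\end{equation}
has distribution $\mathrm N(0,\bK/\omega_{bb})$ and is uncorrelated with, hence independent of, $(x_k)_{k\ne b}$.

Fix $a$ and let $S=\mathcal N(a)$. For $T\subset(a)$, let $r_T=x_a-\bbX\tilde\theta$, where $\tilde\theta$ minimizes $F_a$ over the vectors supported in $T$. Lemma \ref{lem:lasso} collects the standard properties of this residual. For $b\ne a$ define
\[
w_b=\begin{cases}
\epsilon_b,& b\in S,\\[2pt]
x_b-\sum_{k\in S}\gamma^b_kx_k,\quad\text{where }\gamma^b=\bU_{SS}^{-1}\bU_{Sb},& b\notin S.
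\end{cases}
\]
In both cases
\begin{equation}\label{eq:indep}
w_b\text{ is independent of }\big(x_a,(x_k)_{k\in S\setminus\{b\}}\big),
\qquad
\operatorname{Var}(w_b)\preceq\umax\bK .
\end{equation}
For $b\in S$, the independence was just noted. For $b\notin S$, the vector $w_b$ is uncorrelated with $(x_k)_{k\in S}$ by the choice of $\gamma^b$, and with $\epsilon_a$ because it is a combination of columns other than $x_a$. It is therefore also uncorrelated with $x_a=\sum_{k\in S}\theta^a_kx_k+\epsilon_a$. Finally, in both cases $w_b$ is uncorrelated with $x_b-w_b$, so $\operatorname{Var}(w_b)\preceq\operatorname{Var}(x_b)=u_{bb}\bK$.

Let $\bP$ be the orthogonal projection onto $\{x_k:k\in S\}^\perp$, and consider the events
\begin{align*}
A_1&=\big\{\|x_a\|_2^2\le2N\umax\vavg\big\},\\
A_2&=\big\{\|\bP x_a\|_2^2>N\vavg/(2\omega_{aa})\big\},\\
A_3&=\big\{|w_b^\top r_{S\setminus\{b\}}|\le\alpha N\lambda/2\ \text{ for all }b\ne a\big\}.
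\end{align*}
We first deduce both assertions for node $a$ on $A_2\cap A_3$, and then bound the probabilities.

\subsection{Proof of assertion (i)}

For $b\in(a)\setminus S$ we have $S\setminus\{b\}=S$. Assumption \ref{as:inc}, Lemma \ref{lem:lasso}(b) and $A_3$ give
\[
|x_b^\top r_S|\le\sum_{k\in S}|\gamma^b_k|\,|x_k^\top r_S|+|w_b^\top r_S|
\le(1-\alpha)N\lambda+\frac{\alpha N\lambda}{2}<N\lambda .
\]
By Lemma \ref{lem:lasso}(c), every minimizer $\hat\theta^a$ is supported in $S$.

\subsection{Proof of assertion (ii)}

Suppose that $\hat\theta^a_b=0$ for some $b\in S$, and let $r=x_a-\bbX\hat\theta^a$. By (i), $\hat\theta^a$ is supported in $S\setminus\{b\}$, so it also solves the problem restricted to that set. Hence $r=r_{(a)}=r_{S\setminus\{b\}}$ and $\bP r=\bP x_a$. The inner product of \eqref{eq:eps} with $r$ gives
\begin{equation}\label{eq:key}
\omega_{ab}\,x_a^\top r=\omega_{bb}\,w_b^\top r-\sum_{k\ne a}\omega_{kb}\,x_k^\top r .
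\end{equation}
On the left, Lemma \ref{lem:lasso}(b) and $A_2$ give
\[
x_a^\top r\ge\|r\|_2^2\ge\|\bP x_a\|_2^2>\frac{N\vavg}{2\omega_{aa}} .
\]
On the right, $|w_b^\top r|\le N\lambda/2$ by $A_3$, and $|x_k^\top r|\le N\lambda$ for all $k\ne a$ by Lemma \ref{lem:lasso}(b). Column $b$ of $\bOmega$ has Euclidean norm at most $1/\lU$, and it has at most $\dmax$ nonzero entries besides $\omega_{ab}$. So $\omega_{bb}\le1/\lU$ and $\sum_{k\ne a}|\omega_{kb}|\le\sqrt{\dmax}/\lU$. Thus \eqref{eq:key} yields
\[
|\omega_{ab}|\,\frac{N\vavg}{2\omega_{aa}}
<\frac{N\lambda}{\lU}\Big(\frac12+\sqrt{\dmax}\Big)
\le\frac{3N\lambda\sqrt{\dmax}}{2\lU}.
\]
This says that \eqref{eq:signal} fails for $(a,b)$, as required.

\subsection{Probabilistic bounds}

Lemma \ref{lem:norm}, applied to $x_a/\sqrt{u_{aa}}\sim\mathrm N(0,\bK)$ with $\tau=N\vavg$, $L=\LV$ and $\delta=1$, gives $\mathbb P(A_1^c)\le e^{-m/8}\le p^{-\beta}$.

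Next, $\bP x_a=\bP\epsilon_a$. Conditionally on $(x_k)_{k\in S}$, we therefore have $\sqrt{\omega_{aa}}\,\bP x_a\sim\mathrm N(0,\bP\bK\bP)$. The projection $\bI_N-\bP$ has rank at most $\dmax\le m/4$, so
\[
N\vavg\ge\tr(\bP\bK\bP)\ge N\vavg-\dmax\LV\ge\tfrac34N\vavg .
\]
Lemma \ref{lem:norm} with the same $\tau$ and $L$, and with $\delta=1/4$, gives $\mathbb P(A_2^c)\le e^{-m/128}\le p^{-\beta}$.

Finally, fix $b\ne a$ and condition on $x_a$ and $(x_k)_{k\in S\setminus\{b\}}$. These determine both $A_1$ and $r_{S\setminus\{b\}}$. By \eqref{eq:indep} and Lemma \ref{lem:lasso}(b), $w_b^\top r_{S\setminus\{b\}}$ is then a centered Gaussian variable with variance at most $\umax\LV\|x_a\|_2^2$. On $A_1$ this is at most $2N\umax^2\vavg\LV$. The Gaussian tail bound, a union bound over $b$ and \eqref{eq:cond} give
\[
\mathbb P(A_1\cap A_3^c)
\le2p\exp\Big(-\frac{\alpha^2N\lambda^2}{16\umax^2\vavg\LV}\Big)
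\le2p^{1-9\beta/4}\le2p^{-\beta}.
\]
So $A_2\cap A_3$ fails with probability at most $4p^{-\beta}$. Summing over $a\in[p]$ proves the theorem. \qed

\section{Supporting lemmas}\label{app:lemmas}

Both lemmas are standard, and we include their proofs for completeness. The first records the optimality conditions of the lasso. The second is a weak form of Lemma 1 of \citet{LM}.

\subsection{Lemma \ref{lem:lasso}}

\begin{lemma}\label{lem:lasso}
For any matrix $\bbX$, any $\lambda>0$ and any $T\subset(a)$, the following hold.
\begin{itemize}
\item[(a)] All minimizers of $F_a$ over the vectors supported in $T$ have the same residual $r_T$. It is a continuous function of $x_a$ and $(x_k)_{k\in T}$.
\item[(b)] We have $|x_k^\top r_T|\le N\lambda$ for $k\in T$, $\ \|r_T\|_2^2\le x_a^\top r_T$, and $\|r_T\|_2\le\|x_a\|_2$.
\item[(c)] If $|x_k^\top r_T|<N\lambda$ for all $k\in(a)\setminus T$, then every minimizer in \eqref{eq:lasso} is supported in $T$.
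\end{itemize}
\end{lemma}

\begin{proof}
A restricted minimizer $\tilde\theta$ exists by coercivity. Let $r$ be its residual and put $g_k=x_k^\top r/N$. The first order conditions are $|g_k|\le\lambda$ and $g_k\tilde\theta_k=\lambda|\tilde\theta_k|$ for $k\in T$. They imply $x_a^\top r=\|r\|_2^2+N\lambda\|\tilde\theta\|_1$, and (b) follows, the last inequality by Cauchy--Schwarz. Expanding the square, we also get
\[
F_a(\theta)-F_a(\tilde\theta)=\frac1{2N}\|\bbX(\theta-\tilde\theta)\|_2^2+\sum_{k\ne a}\big(\lambda|\theta_k|-g_k\theta_k\big)
\]
whenever $\theta_a=0$. The summands with $k\in T$ are nonnegative, so every restricted minimizer has residual $r$. Continuity follows from this uniqueness, because minimizers are locally bounded as the data vary and their limits are minimizers. Under the hypothesis of (c), a summand with $k\notin T$ is positive unless $\theta_k=0$, which proves (c).
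\end{proof}

\subsection{Lemma \ref{lem:norm}}

\begin{lemma}\label{lem:norm}
Let $\xi\sim\mathrm N(0,\bB)$ with $\tr\bB\le\tau$ and $\|\bB\|_2\le L$, where $\tau,L>0$. For $0<\delta\le1$, each of the two events $\pm(\|\xi\|_2^2-\tr\bB)\ge\delta\tau$ has probability at most $\exp\{-\delta^2\tau/(8L)\}$.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the eigenvalues of $\bB$, and let $s=\pm\delta/(4L)$. Since $-\log(1-t)-t\le t^2$ for $|t|\le1/2$,
\[
\log\mathbb E\,e^{s(\|\xi\|_2^2-\tr\bB)}=\frac12\sum_j\big\{-\log(1-2s\mu_j)-2s\mu_j\big\}\le2s^2\sum_j\mu_j^2\le2s^2L\tau .
\]
Markov's inequality bounds the probability by $\exp(2s^2L\tau-|s|\delta\tau)=\exp\{-\delta^2\tau/(8L)\}$.
\end{proof}

\section{Additional results on scaling}\label{app:scaling}

The two examples below have $p=2$, $\alpha=\dmax=1$ and $\beta=5$, with the eigenvalue bounds set equal to the extreme eigenvalues. The printed theorem would then guarantee success with probability at least $7/16$. The constants $c,c_1,c_2$ are arbitrary, and may even depend on $\bU$. If the loss has the factor $1/(2n)$, both rules select the pair $(1,2)$ exactly when $|x_1^\top x_2|/n>\lambda$.

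\subsection{Scaling of the loss}

Use the factor $1/(2n)$, and take $\bU=\bI_2$, $\bV=\bI_q$ and $q=n\to\infty$. Conditions (a), (b) and (c1) hold for large $n$, and $\lambda=c\sqrt{5\log2}/n$ is admissible. By the central limit theorem, $x_1^\top x_2/n$ converges in distribution to $\mathrm N(0,1)$, while $\lambda\to0$. So a false edge is selected with probability tending to one.

\subsection{Scaling of the signal condition}

The printed signal condition is
\begin{equation}\label{eq:printed}
\min_{(a,b)\in E_U}|\omega_{ab}|\ge\frac{3\lambda\sqrt{\dmax}}{\lU\vavg}.
\end{equation}
Whether it suffices depends on the scale $\kappa=\max_a\omega_{aa}$, which the distribution of the data does not determine.

\emph{It does not suffice for any $\kappa>3$.} Take $q=1$ and $\bV=1$, so that the two scalings of the loss agree. Fix $0<\rho<1-3/\kappa$, and let
\[
\bOmega=\kappa\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},
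\qquad
\lambda=\frac{\rho}{3(1+\rho)} .
\]
Then $\lU=1/\{\kappa(1+\rho)\}$, and \eqref{eq:printed} holds with equality. For large $n$ this $\lambda$ is admissible, and (a), (b) and (c2) hold. However, $x_1^\top x_2/n\to u_{12}=\rho/\{\kappa(1-\rho^2)\}<\lambda$ almost surely. So the edge is missed with probability tending to one.

\emph{It suffices for every $\kappa<3$}, for the estimator \eqref{eq:lasso} and with constants depending on $\kappa$. For $\kappa\le1$ this is immediate from Theorem \ref{thm:main}. In general, put $\eta=(3-\kappa)/(3+\kappa)$ and replace the constants $6$, $4$, $128$ in \eqref{eq:cond} by $3/\eta$, $2/\eta$, $32/\eta^2$. In Appendix \ref{app:proof}, replace the factor $1/2$ by $1-\eta$ in $A_2$ and by $\eta$ in $A_3$. Now $\tr(\bP\bK\bP)\ge(1-\eta/2)N\vavg$, and Lemma \ref{lem:norm} with $\delta=\eta/2$ gives $\mathbb P(A_2^c)\le p^{-\beta}$. The bounds $\mathbb P(A_1^c)\le p^{-\beta}$ and $\mathbb P(A_1\cap A_3^c)\le2p^{-\beta}$ and assertion (i) follow as before. For a missed neighbor, \eqref{eq:key} gives
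\[
|\omega_{ab}|<\kappa\,\frac{1+\eta}{1-\eta}\cdot\frac{\lambda\sqrt{\dmax}}{\lU\vavg}
=\frac{3\lambda\sqrt{\dmax}}{\lU\vavg},
\]
which contradicts \eqref{eq:printed}. The theorem of \citet{SLP} thus holds in this range with its printed signal condition, with $c=3/\eta$ and $c_1=32/\eta^2$.

\end{document}
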